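# Deciding When a Pushdown System Behaves Like a Recursive State Machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pushdown systems (PDSs) can model binary programs, where explicit push and pop instructions let the stack move independently of calls and returns. In a recursive state machine, or visibly pushdown system, they move together. We call a PDS *structurable* if it is bisimilar to some visibly pushdown system with the same call, return and internal actions. For nondeterministic PDSs without silent moves, we characterize structurability and prove that it is 2-EXPTIME-complete. If an equivalent visibly pushdown system exists, one of doubly exponential size can be constructed, and this size is unavoidable. Bisimilarity of two such PDSs, which is Ackermann-complete in general, becomes 2-EXPTIME-complete when one of them is structurable.

## 1 Introduction

Recursive programs are usually verified as pushdown systems (PDSs) [8] or as recursive state machines (RSMs) [1]. Logics that match calls with returns, such as CARET [3] and VP-μ [2], were designed for RSMs. In an RSM each call pushes, each return pops, and nothing else changes the height of the stack.

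Binary programs need not obey this discipline. Nguyen and Touili [18] therefore define their branching logic BCARET directly on PDSs with labelled calls and returns. They point out that the usual translation into RSMs destroys the structure of the program. Their algorithm assumes that the return matching a call uncovers the address pushed by that call. Explicit pushes and pops can break this assumption, and model checking arbitrary PDSs against visibly pushdown properties is undecidable [5].

This leaves a basic question: *which PDSs have the call-and-return behaviour of an RSM?* For branching-time properties, the appropriate notion of equal behaviour is bisimilarity. We call a PDS *structurable* if it is bisimilar to some visibly pushdown system, the automata-theoretic form of an RSM [4]. For nondeterministic PDSs without silent moves we prove the following.

1. A PDS is structurable iff call depth and stack height are linearly related wherever the rest of the stack can have infinitely many behaviours (Theorem 1).
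2. Structurability is 2-EXPTIME-complete. An equivalent visibly pushdown system can be constructed in doubly exponential time, and may need doubly exponential size (Theorems 2 and 3).
3. Bisimilarity between a structurable PDS and an arbitrary PDS is 2-EXPTIME-complete (Theorems 2 and 3).

If all actions are internal, structurability means bisimilarity to a finite system. That special case has a long history. Stearns [21] and Valiant [22] solved it for deterministic automata, and Jančar [15] proved it decidable for nondeterministic ones. Göller and Parys gave an elementary bound [13], and then proved 2-EXPTIME-completeness in a model that also allows deterministic silent moves [14]. We know of no earlier decision procedure for bisimilarity to an unspecified visibly pushdown system. The closest analogue is the test of Bergsträßer and Ganardi [7] for whether a deterministic rational relation is synchronous, which rests on a similar alternative between bounded delay and independence. As for the third result, bisimilarity of PDSs is decidable [19] and Ackermann-complete [16, 24], and it is EXPTIME-complete when both systems are visibly pushdown [20].

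Lemmas 2 and 3 adapt an argument of Göller and Parys [13, 14], who play a popping run against a pushing run to obtain a circular description of a bisimulation class. We apply it to parts of an infinite-state system, and also against the unknown RSM. Our decision procedure combines self-bisimulations [9] with claims about the lower stack in the style of [23]. It does not use the general algorithm for pushdown bisimilarity.

Section 2 presents the models and Section 3 the notions used in the characterization. Section 4 gives applications. Section 5 proves the characterization, Section 6 determines the complexity, and Section 7 concludes.

## 2 Pushdown Systems with Calls and Returns

Let $\Sigma$ be a finite set of actions, partitioned into calls, returns and internal actions. Their *weight* $h$ is $+1$, $-1$ and $0$ respectively. The weight of a word is the sum of the weights of its letters.

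**Definition 1.** A PDS is a tuple $\mathcal P=(P,\Gamma,\Sigma,\Delta,c_0)$. Here $P$ is a finite set of control locations, $\Gamma$ is a finite stack alphabet, and $c_0$ is the initial configuration. The finite set $\Delta$ consists of rules $pX\xrightarrow{a}q\omega$ with $p,q\in P$, $X\in\Gamma$, $a\in\Sigma$ and $\omega\in\Gamma^*$.

A configuration $c=p\alpha$ has length $|c|=|\alpha|$. A *head* is a configuration of length 1. The rule above gives the moves $pX\beta\xrightarrow{a}q\omega\beta$. "Reachable" means reachable from $c_0$. After a standard polynomial transformation that preserves bisimilarity, $|\omega|\le2$ in every rule, $c_0$ is a head, and no reachable stack is empty. We write $n$ for the size of $\mathcal P$ and put
$$m=|P|,\qquad N=m^2|\Gamma|,\qquad D=2^N .$$

Bisimilarity is written $\sim$, and bisimilarity for $k$ steps is written $\sim_k$. Branching is finite, so ${\sim}=\bigcap_k{\sim_k}$. A *class* is a bisimulation class. If $c\sim c'$, every run from $c$ can be *answered* by a run from $c'$ with the same actions through bisimilar configurations.

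### 2.1 Structured systems

**Definition 2.** A PDS is *structured*, or visibly pushdown, if its initial stack is a bottom symbol $\sharp$ and each rule $pX\xrightarrow{a}q\omega$ satisfies the following.

- If $X\ne\sharp$, then $|\omega|=1+h(a)$ and $\sharp$ does not occur in $\omega$.
- If $X=\sharp$, then $\omega=Y\sharp$ with $Y\neq\sharp$ when $a$ is a call, and $\omega=\sharp$ otherwise.

A PDS is *structurable* if its initial configuration is bisimilar to that of a structured PDS.

As in [4], returns on the bottom symbol are allowed. Remark 1 treats the variant that forbids them. The *depth* of a configuration $c$ of a structured system is $|c|-1$. Two facts are immediate.

- **(V1)** After a word $w$ is read from depth $d$, the depth is the maximum of $d+h(w)$ and the weights of the suffixes of $w$.
- **(V2)** If all prefixes of $w$ have weight at least $-j$, a run on $w$ neither reads nor changes anything below the top $j+1$ symbols.

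### 2.2 Exits, loops and terms

The *exits* of a configuration are $\mathrm{Ex}(c)=\{q\in P: c\to^*q\}$, where $q$ has the empty stack. A *loop* at a pair $(A,q)$, with $A$ a head and $q\in\mathrm{Ex}(A)$, is a triple $(u,\sigma,v)$ such that
$$A\xrightarrow{u}A\sigma\qquad\text{and}\qquad q\sigma\xrightarrow{v}q .$$
It is *proper* if $\sigma\neq\varepsilon$.

A run from a head to an exit is one step followed by at most two runs of the same kind. It thus forms a binary tree labelled by pairs (head, exit). If a label repeats on a branch, the run contains a loop at that label, and $u$ and $v$ can be deleted. Otherwise the run has fewer than $D$ steps. Hence
$$\text{each }q\in\mathrm{Ex}(c)\text{ is reached from }c\text{ in at most }|c|D\text{ steps.}\tag{1}$$

We describe classes by regular terms, as in [15]. A *term* is a finite rooted graph, possibly cyclic. Each node is a variable, or is labelled by a head $A$ and has one child $f_q$ for each $q\in\mathrm{Ex}(A)$. In the second case we write it $A[f]$. Terms with the same unfolding are identified. The *size* of a term is its number of distinct subterms. A term is *closed* if it has no variables.

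We extend the notation to all configurations by
$$q[f]=f_q,\qquad (pX\alpha)[f]=pX\big[\,q\mapsto(q\alpha)[f]\,\big].$$
A rule $A\xrightarrow{a}c$ gives the move $A[f]\xrightarrow{a}c[f]$. By induction on $k$, each $\sim_k$ is a congruence on closed terms, and
$$f_q\sim_k q\beta\ \text{ for all }q\in\mathrm{Ex}(c)\quad\Longrightarrow\quad c[f]\sim_{k+1}c\beta,\qquad\text{provided }|c|\ge1.\tag{2}$$

## 3 Ports and Balance

For a head $A$, let $\mathrm{Stk}(A)=\{\beta: A\beta\text{ is reachable}\}$. We say that $A$ *occurs* if this set is nonempty.

**Definition 3.** A *port* is a pair $(A,q)$ where $A$ occurs and $q\in\mathrm{Ex}(A)$. It is *narrow* if the configurations $q\beta$ with $\beta\in\mathrm{Stk}(A)$ lie in finitely many classes, and *wide* otherwise. It is *$K$-balanced* if every run $A\xrightarrow{w}c$ with $q\in\mathrm{Ex}(c)$ satisfies
$$|c|/K-K\ \le\ h(w)\ \le\ K(|c|+1).$$

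Intuitively, a port is one way of popping a stack cell. It is wide if unboundedly much information can be found underneath.

A *link* is a run $A\to^*A'Y$, where $A$ occurs, $A'$ is a head and $Y\in\Gamma$. It gives $Y\cdot\mathrm{Stk}(A)\subseteq\mathrm{Stk}(A')$. Every nonempty word $Y\beta$ of $\mathrm{Stk}(A')$ arises in this way: on a run to $A'Y\beta$, take the last configuration of length $|\beta|+1$.

The *port graph* has an edge $(A',q')\to(A,q)$ whenever there is a link $A\to^*A'Y$ with $q\in\mathrm{Ex}(q'Y)$. A cycle of length $k$ gives a proper loop with $|\sigma|=k$ at each of its ports.

**Lemma 1.**

(a) Let $(A,q)$ and $(A',q')$ be ports with $A\to^*A'\sigma$ and $q\in\mathrm{Ex}(q'\sigma)$. If $(A',q')$ is narrow, so is $(A,q)$.

(b) Every wide port has an edge to a wide port.

*Proof.* (a) Let $\beta\in\mathrm{Stk}(A)$. Then $\sigma\beta\in\mathrm{Stk}(A')$, and $q\beta$ is within $|\sigma|D$ steps of $q'\sigma\beta$. Only finitely many classes lie within that distance of finitely many classes.

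(b) For a link $A\to^*A'Y$ and $\beta\in\mathrm{Stk}(A)$, the class of $q'Y\beta$ is determined by $Y$ and the classes of $q\beta$ for $q\in\mathrm{Ex}(q'Y)$. So a port whose successors are all narrow is narrow. ∎

## 4 Application

**Obfuscated control flow.** The sequence `push addr; ret` is a jump disguised as a return. Consider a recursive procedure that executes it once before each real return. Its complete runs are
$$\mathit{call}^k\ \mathit{stop}\ (\mathit{push}\ \mathit{ret}\ \mathit{ret})^k\ \mathit{done}.$$
This program is not structurable. A structured system has depth 0 after about $k/2$ rounds, and cannot count the remaining ones.

Now let each disguised jump be followed by `call L; L: pop`, the usual idiom for reading the program counter. Call depth and stack height then stay within a bounded distance, so the program is structurable by Theorem 1. Yet several of its calls and returns do not match according to its own stack.

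**Model checking.** Suppose that calls and returns are matched as brackets in the action sequence, as in CARET, and that each action records the atomic propositions of its target. Regular valuations can be recorded in this way by annotating the stack with automaton states [12]. Bisimilar systems then satisfy the same BCARET and VP-μ formulas.

Theorem 2 therefore decides whether a binary program can be replaced by a structured one, and computes the replacement. For every structurable program without unmatched returns, the VP-μ algorithm of [2] becomes applicable. The same theorem decides whether a compiled program, given as a PDS, is bisimilar to its source, given as an RSM.

## 5 A Characterization of Structurable Pushdown Systems

### 5.1 Narrow ports have small descriptions

Let $\kappa$ be a partial map from $\mathrm{Ex}(A)$ to closed terms. The pair $(A,\kappa)$ is *realized* if some $\beta\in\mathrm{Stk}(A)$ satisfies $\kappa(q)\sim q\beta$ for all $q\in\mathrm{dom}\,\kappa$. A closed term is *real* if $(A,f)$ is realized for each of its subterms $A[f]$.

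We will use the following observation. If $e\gamma$ is reachable and $f_q\sim q\gamma$ for all $q\in\mathrm{Ex}(e)$, then the nodes that $e[f]$ adds above $f$ meet this condition. Indeed, each of them is $e'[f]$ for some $e'$ with $e\to^*e'$.

Fix $\sigma\ne\varepsilon$ and a run $p\sigma\xrightarrow{v}p$ of length $\ell$. Note that $|\sigma|\le\ell$. The sets $\mathrm{Ex}(p\sigma^j)$ increase with $j$, and are constant once two consecutive ones agree. So $S=\mathrm{Ex}(p\sigma^m)$ contains all of them, and $\mathrm{Ex}(s\sigma)\subseteq S$ for $s\in S$. Put
$$F=m|\sigma|D,\qquad J=(\ell+1)D+F.$$

**Lemma 2.** Let $c\to^*c'$ with $|c|\le\ell+1$ and $|c'|\le(J+1)\ell+1$. Suppose that stacks $\gamma,\delta$ satisfy
$$c\delta\sim p\sigma^{J+m}\gamma\qquad\text{and}\qquad c'\delta\sim p\sigma^m\gamma .$$
Then there are closed terms $x_r\sim r\delta$, for $r\in\mathrm{Ex}(c)$, of size polynomial in $m,\ell,D$. They are real if $c\delta$ and $p\sigma^{J+m}\gamma$ are reachable.

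*Proof.* Let $r\in\mathrm{Ex}(c)$. By (1), $c\delta$ reaches $r\delta$ in at most $(\ell+1)D$ steps. Answering from $p\sigma^{J+m}\gamma$ gives
$$r\delta\sim c_r\gamma,\qquad p\sigma^{J+m}\to^*c_r,\qquad F<|c_r|\le(J+m)\ell+(\ell+1)D .$$

Let $s\in S$. Answer a run $p\sigma^m\gamma\to^*s\gamma$ of at most $F$ steps from $c'\delta$. There are two cases.

- The answer never exposes $\delta$. Then $s\gamma\sim d_s\delta$, where $c'\to^*d_s$ and $1\le|d_s|\le|c'|+F$.
- The answer reaches some $r\delta$ with $r\in\mathrm{Ex}(c')\subseteq\mathrm{Ex}(c)$. We answer the remaining steps from $c_r\gamma$ instead. As $|c_r|>F$, we get $s\gamma\sim d_s\gamma$, where $c_r\to^*d_s$ and $1\le|d_s|\le|c_r|+F$.

Define terms by $x_r=c_r[y]$, and by $y_s=d_s[x]$ or $y_s=d_s[y]$ according to the case. All $c_r$ and $d_s$ have positive length, so these equations define a graph of the stated size. By (2) and induction on $k$, we have $x_r\sim_k r\delta$ and $y_s\sim_k s\gamma$ for all $k$. The last claim follows from the observation above. ∎

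**Lemma 3.** Let $(u,\sigma,v)$ be a proper loop at a port $(A,p)$, with $|v|=\ell$, and let $\beta\in\mathrm{Stk}(A)$. If the configurations $p\sigma^k\beta$, $k\ge0$, lie in finitely many classes, then $p\beta$ is bisimilar to a real term of size polynomial in $m,\ell,D$.

*Proof.* All $s\sigma^k\beta$ with $s\in S$ are reachable. They lie in finitely many classes, since each is within $F$ steps of $p\sigma^{k+m}\beta$. So there are $i<i'$ with $s\sigma^i\beta\sim s\sigma^{i'}\beta$ for all $s\in S$.

Define terms by $g_s=(s\sigma)[g]$. They also satisfy $g_s=(s\sigma^{i'-i})[g]$, so (2) and induction give $g_s\sim s\sigma^i\beta$. Hence $g_s\sim s\sigma^k\beta$ for all $k\ge i$, and the terms $g_s$ are real.

Put $k=i+i\ell+1$, and answer the run $p\sigma^i\beta\xrightarrow{v^i}p\beta$ from $p\sigma^k\beta$. The answer $\rho$ ends in a reachable configuration $z\sim p\beta$. Let $\mu$ be the least length of a configuration of $\rho$, and put $L=(J+m+1)\ell$.

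*Case $|z|<\mu+L$.* We have $\mu>|\sigma^i\beta|$. Take the largest $j$ with $|\sigma^j\beta|<\mu$, so that $j\ge i$. Then $z=e\sigma^j\beta$, where $p\sigma^{k-j}\to^*e$ and $|e|<L+|\sigma|$. Thus $z\sim e[g]$.

*Case $|z|\ge\mu+L$.* Write $z=e\delta$ with $|e|=L$. Let $\tau$ be the last time at which $\rho$ has length $|\delta|$. At least $L$ steps follow, and $\delta$ is untouched after time $\tau+1$. Let $t$ be least with $t\ell>\tau$. Then $i-t\ge J+m$.

At times $t\ell$ and $(t+J)\ell$, the run $\rho$ is in configurations
$$c\delta\sim p\sigma^{i-t}\beta\qquad\text{and}\qquad c'\delta\sim p\sigma^{i-t-J}\beta,$$
with $|c|\le\ell$, $|c'|\le(J+1)\ell$ and $c\to^*c'\to^*e$. Lemma 2, with $\gamma=\sigma^{i-t-J-m}\beta$, gives $z\sim e[x]$.

In both cases the term is real and has the stated size. ∎

**Lemma 4.** There is an explicit bound $R=2^{\mathrm{poly}(n)}$ with the following property. For every narrow port $(A,q)$ and every $\beta\in\mathrm{Stk}(A)$, the configuration $q\beta$ is bisimilar to a real term of size at most $R$.

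*Proof.* If the port lies on a cycle, it has a proper loop with $|\sigma|\le N$ and $|v|\le ND$. Since $\sigma^k\beta\in\mathrm{Stk}(A)$ for all $k$, Lemma 3 applies.

In general, write $\beta=Y_1\cdots Y_k$. Choose links $A_i\to^*A_{i-1}Y_i$ with $A_0=A$ and $\beta_i=Y_{i+1}\cdots Y_k\in\mathrm{Stk}(A_i)$. Starting from $(A_0,q)$, we define a term $t_{i,q'}\sim q'\beta_i$ for each port $(A_i,q')$ that we meet.

- If the port lies on a cycle, use the first paragraph.
- Otherwise put $t_{i,q'}=(q'Y_{i+1})[\,q''\mapsto t_{i+1,q''}]$.

The recursion follows edges, so it meets only narrow ports by Lemma 1(a). The head $A_k$ has no exits. A path of ports that lie on no cycle has at most $N$ elements, so only indices $i\le N$ are used. The resulting term is real and has exponential size. ∎

### 5.2 From structurability to balance

Put $K_0=(N+1)D+1$.

**Lemma 5.** If $\mathcal P$ is structurable, every wide port is $K_0$-balanced.

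*Proof.* Let $\mathcal V$ be a structured system bisimilar to $\mathcal P$. Consider a proper loop $(u,\sigma,v)$ at a wide port $(A,p)$. There are finitely many terms of bounded size. So by Lemma 3, there is $\beta\in\mathrm{Stk}(A)$ for which the configurations $z_k=p\sigma^k\beta$ lie in infinitely many classes. Fix a run $c_0\xrightarrow{u_0}A\beta$. For every run $A\xrightarrow{w}p$, the word $u_0u^kw$ leads to $z_k$.

**1. We have $h(u)>0$.** Otherwise fix $w$. By (V1), the words $u_0u^kw$ lead $\mathcal V$ to bounded depth, and hence to finitely many configurations. These cannot cover the classes of all $z_k$.

**2. We have $h(v)<0$.** Suppose $h(v)\ge0$. We apply Lemma 2 in the disjoint union of $\mathcal P$ and $\mathcal V$, with the constants of that union. For $k\ge J+m$, take a configuration $c\delta\sim z_k$ of $\mathcal V$, where $|c|=\ell+1$, or $|c|\le\ell$ and $\delta=\varepsilon$.

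All prefixes of $v^J$ have weight at least $-\ell$. By (V2), the answer to $z_k\xrightarrow{v^J}z_{k-J}$ ends in some $c'\delta$ with $c\to^*c'$ and $|c'|\le(J+1)\ell+1$. Lemma 2 gives $z_k\sim c[x]$, a term of size bounded independently of $k$. This is a contradiction.

**3. Every loop $(u',\sigma',v')$ at a wide port $(A',p')$ has $h(u')+h(v')=0$.** Let $\theta=h(u')+h(v')$. We have $h(v')\le0$, by step 2 if the loop is proper, and because $v'$ is empty otherwise.

By Lemma 1(b), a path leads from $(A',p')$ to a wide port $(A,p)$ on a cycle. Choose $u,\sigma,v,\beta,u_0,z_k$ for this port as above. The path gives runs $A\xrightarrow{u_1}A'\alpha$ and $p'\alpha\xrightarrow{v_1}p$. Fix a run $A'\xrightarrow{w'}p'$ and put
$$w_j=u_1(u')^j\,w'\,(v')^jv_1 .$$
Then $A\xrightarrow{w_j}p$ and $h(w_j)=j\theta+O(1)$. Here and below, $O(1)$ is independent of $i,j,k$.

Suppose $\theta<0$. For $i\le j$ we have $ih(u')+jh(v')=i\theta+(j-i)h(v')\le0$. So all suffixes of $w_j$ have weight at most $O(1)$. Given $k$, the same holds for all suffixes of $u_0u^kw_j$ once $j$ is large. By (V1), every $z_k$ is bisimilar to a configuration of $\mathcal V$ of depth $O(1)$, a contradiction.

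Suppose $\theta>0$. Then $h(u')>0$. For $i\le k$, choose $j$ with $0\le j\theta+ih(v)<\theta$. The word $w_jv^i$ leads from $A\sigma^k\beta$ to $z_{k-i}$. Its weight is $O(1)$, and its prefixes have weight at least $-O(1)$. By (V1) and (V2), such words lead from any one configuration of $\mathcal V$ to only $O(1)$ configurations. So $z_0,\dots,z_k$ lie in $O(1)$ classes, again a contradiction.

**4. Balance.** Let $(A,q)$ be wide. By Lemma 1(a), all labels in the tree of a run from $A$ to $q$ are wide ports. Deleting loops does not change the weight, by step 3. So every such run has weight between $-D$ and $D$.

Now let $A\xrightarrow{w}c$ with $q\in\mathrm{Ex}(c)$. Completing the run by (1) gives $|h(w)|\le(|c|+1)D$. It remains to prove $h(w)\ge|c|/N-K_0$, which we do by induction on $|c|$. For $|c|\le N$ it follows from the previous inequality.

Suppose $|c|>N$, and fix a run $c\to^*q$. For $1\le i\le|c|$, let $A_i$ be the head at the last time the run on $w$ has length $i$. Let $q_i$ be the control location at the first time the run $c\to^*q$ has length $i-1$. Each $(A_i,q_i)$ is a wide port by Lemma 1(a).

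Two of the first $N+1$ of these ports coincide. The factor of $w$ between the two corresponding times is the first component of a proper loop with $|\sigma|\le N$. It has weight at least 1 by step 1. Deleting it gives a run $A\to^*c'$ with $q\in\mathrm{Ex}(c')$ and $|c|-N\le|c'|<|c|$. The induction hypothesis concludes. ∎

### 5.3 From balanced systems to structured systems

The construction has two stages. First, a pop through a narrow port is replaced by a jump to a stored term. Then the stack cells that can still be reached are regrouped according to call depth.

**Tables.** Let $U$ be a set of ports closed under edges, and put $U(A)=\{q:(A,q)\in U\}$. A *context* is a pair $(A,\kappa)$, where $A$ occurs and $\kappa$ is a partial map from $\mathrm{Ex}(A)$ to closed terms with $U(A)\subseteq\mathrm{dom}\,\kappa$. It is *total* if $\mathrm{dom}\,\kappa=\mathrm{Ex}(A)$. A *table* for $U$ is a finite set $T$ of contexts such that:

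- **(T0)** $(c_0,\emptyset)\in T$.
- **(T1)** If $(A,\kappa)\in T$ and $A'[f]$ is a value of $\kappa$, then $(A',f)\in T$.
- **(T2)** If $(A,\kappa)\in T$ and $A\to^*A'Y$, then $T$ contains some $(A',\kappa')$ with $\mathrm{dom}\,\kappa'=U(A')$ and $\kappa'(q')\sim(q'Y)[\kappa]$ for all $q'\in U(A')$.

The term $(q'Y)[\kappa]$ is defined because $U$ is closed under edges. We fix one choice of $\kappa'$ for each instance of (T2), and call these equivalences the *table equations*.

Let $T^*$ consist of all realized contexts whose values are real terms of size at most $R$, where $U$ is the set of narrow ports. It is a table: (T0) is clear, (T1) holds because the values are real, and (T2) holds by Lemma 4. Its size is doubly exponential. Moreover, both sides of each of its table equations have the form $A[f]$ for a total context $(A,f)\in T^*$. For the right side, note that $q'Y\beta$ is reachable whenever $\beta$ realizes $(A,\kappa)$.

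**Records.** Fix a table $T$. A *cell* is a triple $(X,A,\kappa)$ with $X\in\Gamma$ and $(A,\kappa)\in T$. A *record* is a sequence $pC_1\cdots C_k$ of a control location and cells $C_i=(X_i,A_i,\kappa_i)$, together with an integer *level*. The cells $C_2,\dots,C_k$ are *covered*, and each carries an integer *stamp*.

A total context $(pX,f)\in T$ gives a *start record* $p\,(X,pX,f)$ at every level. We consider only records obtained from start records by the following moves. A rule $pX_1\xrightarrow{a}q\omega$ adds $h(a)$ to the level and acts as follows.

- **(α1)** If $\omega=X$, replace $p$ by $q$ and $X_1$ by $X$.
- **(α2)** If $\omega=XY$, replace $pC_1$ by $q\,(X,qX,\kappa')(Y,A_1,\kappa_1)$. Here $\kappa'$ is given by (T2) for the link $A_1\to^*qXY$. The second cell is stamped with the new level.
- **(α3)** If $\omega=\varepsilon$ and $q\notin\mathrm{dom}\,\kappa_1$, go to $qC_2\cdots C_k$. This *uncovers* $C_2$.
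- **(α4)** If $\omega=\varepsilon$ and $\kappa_1(q)=A[f]$, go to the start record of $(A,f)$.

These moves preserve two invariants: $A_i\to^*pX_1\cdots X_i$ for all $i$, and the last cell has a total context. So they are well defined.

The term of a record is $\langle pC_1\cdots C_k\rangle=pX_1[g]$. Here $g_q=\kappa_1(q)$ if this is defined, and $g_q=\langle qC_2\cdots C_k\rangle$ otherwise. Each applicable rule gives moves $r\xrightarrow{a}r'$ and $\langle r\rangle\xrightarrow{a}s$, and
$$\langle r'\rangle\text{ is obtained from }s\text{ by applying table equations to immediate subterms.}\tag{3}$$
Indeed, $s=\langle r'\rangle$ except in case (α2), where $(q'Y)[\kappa_1]$ is replaced by $\kappa'(q')$. Consequently $r\sim\langle r\rangle$, and the start record of $(c_0,\emptyset)$ is bisimilar to $c_0$.

The cell $C_i$ is *useful* if there are $q_0=p$ and $q_j\in\mathrm{Ex}(q_{j-1}X_j)\setminus\mathrm{dom}\,\kappa_j$ for $1\le j<i$. The useful cells form a prefix of the record and determine its term. Whether a position is useful depends only on what lies above it. A useless cell never becomes useful again, and is never uncovered.

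**Lemma 6.** Suppose that all ports outside $U$ are $K$-balanced. Consider a record at level $H$, with stamps $t_j$, in which the covered cell $C_i$ is useful.

(a) $(i-1)/K-K\le H-t_i\le Ki$.

(b) $t_j-t_i\ge-K$ for $2\le j<i$, and $t_{i-1}-t_i\le3K$ if $i\ge3$.

(c) A move that uncovers a cell with stamp $t$ ends at a level in $[t-K,t+K]$.

*Proof.* The moves made since $C_i$ was stamped form a run $A_{i-1}\xrightarrow{w}pX_1\cdots X_{i-1}$ with $h(w)=H-t_i$. Usefulness gives an exit $q_{i-1}$ of its last configuration with $(A_{i-1},q_{i-1})\notin U$. Balance gives (a). The same argument for a run that ends with the empty stack gives (c). For (b), apply (a) at the moment when $C_j$ was stamped, at which $C_i$ was in position $i-j+2$. ∎

**The structured system $\mathcal V(T,K)$.** The *age* of a covered cell is the level minus its stamp. A *segment* is a list of at most $3K^2+1$ cells with ages in $[-K,2K]$.

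A control location of $\mathcal V(T,K)$ consists of some $p\in P$ and a nonempty segment, the *buffer*. The age of the first cell of the buffer is ignored. The stack symbols are the segments and $\sharp$. Initially the buffer holds the start record of $(c_0,\emptyset)$. A rule of $\mathcal P$ with action $a$ is simulated in one step, as follows.

- **(β1)** If $a$ is a call, find the highest covered cell of age $2K$ in the buffer. Move it, and everything below it, to the stack as one segment. If there is no such cell, push the empty segment.
- **(β2)** Add $h(a)$ to the ages in the buffer.
- **(β3)** If $a$ is a return and the top symbol is not $\sharp$, pop that segment and append it below the buffer.
- **(β4)** Apply (α1)–(α4) to the buffer, giving age 0 to a newly covered cell. Then delete its useless cells.

The step *fails* if (β4) has to uncover a cell that is not in the buffer, or if the result is not a segment.

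**Lemma 7.** If no failing step is reachable, then $\mathcal V(T,K)$ is bisimilar to $\mathcal P$. If all ports outside $U$ are $K$-balanced, then no failing step is reachable.

*Proof.* Concatenate the buffer and the segments on the stack. By induction along a run, this list has the same useful cells as the record reached by the same rules. Deleting useless cells does no harm, since whatever moves up to their positions is useless too. This correspondence is a bisimulation when no step fails.

Now assume balance. The ages in the buffer are correct, because a segment is popped exactly when the level returns to its value before the call that pushed it. They are at most $2K$, by (β1). By Lemma 6(a), they are at least $-K$, and the buffer has at most $3K^2+1$ cells.

A cell pushed in (β1) has age at least $K$, by Lemma 6(b). While it stays on the stack, the level exceeds the level before that call, so its age exceeds $K$. By Lemma 6(c), it is not the cell to be uncovered. ∎

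Lemmas 5 and 7, applied to $T^*$, give the characterization.

**Theorem 1.** For a PDS $\mathcal P$, the following are equivalent.

1. $\mathcal P$ is structurable.
2. For some $K$, every wide port is $K$-balanced.
3. Every wide port is $K_0$-balanced.
4. $\mathcal P$ is bisimilar to $\mathcal V(T^*,K_0)$, in which no failing step is reachable. This structured system has size $2^{2^{\mathrm{poly}(n)}}$.

Say that $\mathcal P$ has *bounded drift* if $h(w)-(|c'|-|c|)$ is bounded over all runs $c\xrightarrow{w}c'$ with $c$ reachable. Such a system satisfies condition 2, and so is structurable.

## 6 The Complexity of Structurability

Theorem 1 is not yet an algorithm, since narrowness and the table equations refer to bisimilarity. We now give a doubly exponential test for bisimilarity that is sound for all PDSs and complete where we need it.

### 6.1 A bounded proof system

Fix $2m$ variables $\xi_{i,q}$, with $i\in\{1,2\}$ and $q\in P$. A *judgment* has the form $E\vdash s\approx t$, where $E$ is a set of equations between terms. We allow at most $Z$ equations, and only terms of size at most $Z$. The bound $Z=2^{\mathrm{poly}(n)}$ is fixed in the proof of Lemma 9. There are doubly exponentially many judgments.

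For a set $\mathcal J$ of judgments, let $\mathrm{Cl}(\mathcal J)$ be its closure under the following rules.

- **Equality.** The equations of $E$ hold under $E$, and $\approx$ is reflexive, symmetric and transitive.
- **Congruence.** From $E\vdash f_q\approx g_q$ for all $q\in\mathrm{Ex}(A)$, infer $E\vdash A[f]\approx A[g]$.
- **Cut.** Let $\vartheta$ be a substitution. From $E'\vdash s\approx t$, and $E\vdash s'\vartheta\approx t'\vartheta$ for every equation $s'\approx t'$ of $E'$, infer $E\vdash s\vartheta\approx t\vartheta$.

The set $\mathcal J$ is *self-supporting* if each of its judgments $E\vdash s\approx t$ has two properties. Neither $s$ nor $t$ is a variable. Each move $s\xrightarrow{a}s'$ is matched by a move $t\xrightarrow{a}t'$ with $(E\vdash s'\approx t')\in\mathrm{Cl}(\mathcal J)$, and conversely.

The greatest self-supporting set $\mathcal J^*$ is computed in doubly exponential time, by starting from all judgments and repeatedly removing those that violate the condition. An equation between closed terms is *provable* if $\emptyset\vdash s\approx t$ lies in $\mathrm{Cl}(\mathcal J^*)$.

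**Lemma 8.** If $s\approx t$ is provable, then $s\sim t$.

*Proof.* Call a judgment *$k$-valid* if every closed substitution that satisfies its hypotheses up to $\sim_k$ satisfies its conclusion up to $\sim_k$. The closure rules preserve $k$-validity, and all judgments are 0-valid. If $\mathrm{Cl}(\mathcal J^*)$ is $k$-valid, then self-support makes $\mathcal J^*$, and hence its closure, $(k+1)$-valid. ∎

**Lemma 9.** Let $\mathcal P$ be structurable, and let $(A,f)$ and $(A',f')$ be total contexts in $T^*$. If $A[f]\sim A'[f']$, then this equation is provable.

*Proof.* We use the records of $T^*$, and Lemma 6 with $K=K_0$. The idea is to replace the lower parts of two records by variables. All that must be remembered about a variable is one equation for each level at which it can be reached.

**1. Frames and fragments.** A *frame* $(r_1,r_2,b)$ consists of two records at the same level $H$ and an integer $b\le H$. Split $r_i=r_i^\circ\gamma_i$, where $\gamma_i$ starts at the highest covered cell with stamp at most $b$. If there is no such cell, $\gamma_i$ is empty.

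A *fragment* $o$ is anything obtained from $r_1^\circ$ or $r_2^\circ$ by moves (α1)–(α4) during which the level stays at least $b-4K-1$. A move that would uncover the first cell of $\gamma_i$ in location $q$ yields the *variable fragment* $\xi_{i,q}$. It has a level but no moves.

Let $\hat o$ be the record obtained by the same moves from $r_i$. Define $\langle o\rangle$ like $\langle\hat o\rangle$, with $\xi_{i,q}$ in place of $\langle q\gamma_i\rangle$. Fact (3) holds for fragments too. We need two further facts.

**(F1)** *At levels up to $b+K+2$, the term $\langle o\rangle$ has exponential size.* The covered cells of a fragment have stamps at least $b-4K-1$. By Lemma 6(a), at most $6K^2+3K+1$ of its cells are useful. Each contributes at most $m(R+1)$ subterms.

**(F2)** *If a variable occurs in $\langle o\rangle$, the level of $o$ is at least $b-4K$. If $o$ is a variable, its level is also at most $b+K$.* In both situations, the first cell of $\gamma_i$ is useful in $r_i$. Its stamp therefore lies in $[b-3K,b]$. This follows from Lemma 6(a) if it is the second cell of $r_i$, and from Lemma 6(b) otherwise. Now apply Lemma 6(a) and (c).

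**2. The judgments.** Write $o\equiv o'$ if the two fragments have the same level and $\hat o\sim\hat o'$. In each $\equiv$-class containing a variable fragment, choose a representative that is not a variable, if there is one. Otherwise choose any member.

Let $E$ contain, for each variable fragment $o$, the equation between $\langle o\rangle$ and the term of its representative. By (F1) and (F2), $E$ has at most $2m(5K+1)$ equations, each of exponential size. We take $Z$ large enough for these sets, for the terms in (F1) and their successors, and for the table equations.

Put $I=[b-4K,\ b+K+1]$. Let $\mathcal J$ consist, over all frames, of the judgments $E\vdash\langle o\rangle\approx\langle o'\rangle$ where $o\equiv o'$ are not variables and have their level in $I$.

Two bisimilar start records at level $b$ form a frame with $E=\emptyset$. So $\mathcal J$ contains the equation in the lemma, and all table equations of $T^*$. It remains to show that $\mathcal J$ is self-supporting.

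**3. Claim.** *If $o\equiv o'$ have level at most $b+K+2$, then $E\vdash\langle o\rangle\approx\langle o'\rangle$ lies in $\mathrm{Cl}(\mathcal J)$.*

*The level is in $I$.* Use $E$ to replace each of $o,o'$ that is a variable by its representative. The two sides then coincide, or form a judgment of $\mathcal J$.

*The level is $b-4K-1$.* By (F2), both terms are closed, so all useful cells of $\hat o$ and $\hat o'$ belong to $o$ and $o'$. Consider the frame $(\hat o,\hat o',b-4K-2)$. It splits both records below their useful cells, and so has no variable fragments. Hence $\emptyset\vdash\langle o\rangle\approx\langle o'\rangle$ is in $\mathcal J$. Cut adds the hypotheses $E$.

*The level is $b+K+2$.* By (F2), neither fragment is a variable. Consider the frame $(\hat o,\hat o',b+1)$, with its set of equations $E'$. It splits each record at or above the old splitting point. So we can write $o=o_1\eta_1$ and $o'=o_2\eta_2$, where $o_1,o_2$ are the initial fragments of the new frame and $\eta_1,\eta_2$ are lists of cells.

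Let $\vartheta$ send each $\xi_{i,q}$ occurring in $\langle o_i\rangle$ to the term $\langle q\eta_i\rangle$ of the old frame. For a fragment $z$ of the new frame, the same moves from $o$ or $o'$ give a fragment $z^+$ of the old frame. It has the same level and the same record as $z$, and $\langle z^+\rangle=\langle z\rangle\vartheta$.

By (F2), the equations of $E'$ relate equivalent fragments at levels in $[b+1-4K,\ b+1+K]$, which is contained in $I$. By the first case, their instances under $\vartheta$ are derivable under $E$. Also, $E'\vdash\langle o_1\rangle\approx\langle o_2\rangle$ is in $\mathcal J$, since its level is $(b+1)+K+1$. Cut proves the claim.

**4. Self-support.** Take a judgment of $\mathcal J$ given by $o\equiv o'$, and a move $\langle o\rangle\xrightarrow{a}s$. The same rule gives a move $o\xrightarrow{a}z$. Since $\hat o\sim\hat o'$, some rule gives moves $o'\xrightarrow{a}z'$ and $\langle o'\rangle\xrightarrow{a}s'$ with $z\equiv z'$.

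The level has changed by at most one, so the claim gives $E\vdash\langle z\rangle\approx\langle z'\rangle$. By (3), the table equations and congruence give $E\vdash s\approx\langle z\rangle$ and $E\vdash s'\approx\langle z'\rangle$. Transitivity concludes, and the converse direction is symmetric. ∎

### 6.2 The algorithm

First compute the provable equations. Then perform the following steps for each of the at most $2^N$ edge-closed sets $U$ of ports.

1. Start from all contexts whose values have size at most $R$. Repeatedly remove those that violate (T1), or violate (T2) with "provable" in place of $\sim$. Call the result $T$.
2. If $T$ satisfies (T0), build $\mathcal V(T,K_0)$. Accept if no failing step is reachable.

Reject if no $U$ leads to acceptance. Exits, links and reachability in a PDS are computable in polynomial time [8], so the total time is doubly exponential.

**Theorem 2.** Given a PDS, one can decide in time $2^{2^{\mathrm{poly}(n)}}$ whether it is structurable and, if so, construct a bisimilar structured system. Bisimilarity between a structurable PDS and an arbitrary PDS is decidable within the same bound.

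*Proof.* If the algorithm accepts, then $T$ is a table by Lemma 8, and $\mathcal V(T,K_0)$ is bisimilar to $\mathcal P$ by Lemma 7.

Conversely, let $\mathcal P$ be structurable and let $U$ be its set of narrow ports. By Lemma 9, the table equations of $T^*$ are provable, so $T\supseteq T^*$. By Lemmas 5 and 7, no failing step is reachable.

For the last statement, test whether the second system is structurable, and answer no if it is not. Otherwise join the two systems under a new initial head with two internal moves. The result is structurable, and the two old initial heads give total contexts of its table $T^*$. By Lemmas 8 and 9, they are bisimilar iff their equation is provable. ∎

### 6.3 Lower bounds

We use *counter symbols*. The symbol $[k]$ performs a chosen action and is replaced by $[\lceil(k-1)/2\rceil]\,[\lfloor(k-1)/2\rfloor]$, where $[0]$ is omitted. It thus performs the action exactly $k$ times and disappears. It needs only $O(\log k)$ symbols.

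**Theorem 3.**

(a) There are structurable PDSs of size $O(k)$ for which every bisimilar structured system has at least $2^{2^k}$ control locations.

(b) Bisimilarity of two structurable PDSs is 2-EXPTIME-hard.

(c) Structurability is 2-EXPTIME-hard.

*Proof.* **(a)** The system first pushes bits, using one call action for each value. After an internal action, it uses counters to perform $2^k$ returns and then $2^k$ calls. Finally it pops the bits, using one return action for each value. Its drift is bounded, so it is structurable.

Push $2^k$ bits and perform the $2^k$ returns. This can be done in $2^{2^k}$ ways, which lead to pairwise non-bisimilar configurations. A structured system is at depth 0 after each of them.

**(b)** We follow the general scheme of [6], in which the players write a computation on the stack and two shifted readings of it are compared. Recall that 2-EXPTIME equals alternating exponential space [10].

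Fix an alternating machine whose computations all halt, and an input. Let $M$ be an exponential power of two that bounds the space. Configurations are words in $\Theta^M$. The initial one, $W_0$, is a short word followed by blanks.

In each round, Spoiler and then Duplicator choose one bit. The resulting pair $b$ determines a length-preserving successor map $f_b$, in which each letter depends only on the old letter and its two neighbours. Accepting configurations repeat, and rejecting ones produce a letter $\bot\notin\Theta$. The input is accepted iff Duplicator can avoid $\bot$ forever.

*A game on a stack.* The stack has the form $B_j\,b_j\,B_{j-1}\cdots b_1\,B_0\,\sharp$, with blocks $B_i\in\Theta^*$. Duplicator writes the top block letter by letter. At each turn she either pushes a letter or declares the block complete. Before each of her turns, Spoiler may invoke test 1. After a completed block he may invoke test 2. If he does not, the next pair $b$ is chosen and pushed.

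Duplicator wins all infinite plays. She wins test 1 iff $|B_j|\le M$. She wins test 2 iff $B_0=W_0$ and $B_i=f_{b_i}(B_{i-1})$ for $1\le i\le j$. The tests force her to write the correct configurations, so she wins iff the input is accepted.

*The tests.* Each test compares the words emitted by two deterministic processes, Left and Right, that start on the same stack. Both begin with one internal step, and all emitted letters are returns.

In test 1, Duplicator first pushes a subset of the counters $[1],[2],[4],\dots,[M]$, with sum $s$. Left emits $d^M$ by a counter. Right runs the pushed counters and then pops $B_j$, so it emits $d^{s+|B_j|}$. Duplicator can make these words equal iff $|B_j|\le M$.

In test 2, Left runs a counter and then copies the stack. Right pops the stack and applies the maps $f_b$ with a delay of one letter. It emits $d$ in place of the top block, and ends with $W_0$, using a counter for the blanks. They emit
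$$\begin{aligned}\text{Left:}&\quad d^{M+2}\ B_j\,\#\cdots\#\,B_1\,\#\,B_0\,\#,\\ \text{Right:}&\quad d^{|B_j|+2}\ f_{b_j}(B_{j-1})\,\#\cdots\#\,f_{b_1}(B_0)\,\#\,W_0\,\#.\end{aligned}$$
These words are equal exactly when Duplicator should win the test.

*The choices.* Each game position $g$ has two control locations, $g^L$ and $g^R$. At a test they start Left and Right. Pushes are performed on both sides as calls. A choice of Spoiler is offered on both sides through distinct internal actions.

A choice of Duplicator is split into binary choices, each implemented by Defender's forcing [17, 11]. To choose between $g_1$ and $g_2$, we use the following internal moves, which leave the stack unchanged, for $x,y\in\{L,R\}$:
$$g^L\xrightarrow{e}o_{LR},\ o_{RL}\qquad g^R\xrightarrow{e}o_{LL},\ o_{RR}\qquad o_{xy}\xrightarrow{1}g_1^x\qquad o_{xy}\xrightarrow{2}g_2^y .$$
Then $g^L\gamma\sim g^R\gamma$ iff $g_i^L\gamma\sim g_i^R\gamma$ for some $i$. So Duplicator can stay within the positions whose two sides are bisimilar, and she wins from them. Conversely, induction on $k$ shows that the two sides of each of her winning positions are related by $\sim_k$.

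We obtain heads $c_L$ and $c_R$, without exits, that are bisimilar iff the input is accepted. The system has polynomial size. On every run, all but $O(M)$ steps change the stack height by their weight. So the drift is bounded, and both heads are structurable.

**(c)** Add a control location $p$, symbols $I$ and $O$, and the following internal rules. The initial head is $pO$.
$$pO\xrightarrow{inc}pIO\qquad pI\xrightarrow{inc}pII\qquad pI\xrightarrow{dec}p\qquad pO\xrightarrow{dec}pO$$
$$pI\xrightarrow{test}c_L\qquad pO\xrightarrow{test}c_R$$
Suppose $c_L\sim c_R$. Then all $pI^kO$ are bisimilar to a single state with $inc$ and $dec$ loops and a $test$ move to $c_L$. So the system is structurable.

Suppose $c_L\not\sim c_R$. Then $dec^k\,test$ distinguishes $pI^kO$ from every $pI^{k'}O$ with $k'>k$. Internal actions alone thus reach infinitely many classes, which is impossible in a structured system. ∎

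**Remark 1.** The same complexity holds if structured systems may not return on $\sharp$. For the upper bound, test whether the constructed system can perform such a return. For the lower bound, let $c_L$ and $c_R$ begin with $O(M)$ calls, produced by a counter, so that no run has negative weight.

**Remark 2.** In [18], call rules must push and return rules must pop, and only internal rules are free. The lower bounds hold in this format too. Replace each rule with action $a$ by three parts:

1. an internal step that announces $a$ and pushes a scratch symbol;
2. a step with action $a$ that pushes a second scratch symbol, pops the first, or keeps it, as its type requires;
3. internal steps that remove the scratch symbols and perform the original rule.

The sequence of actions depends only on $a$. So bisimilarity between original configurations is unchanged, and bounded drift is preserved.

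## 7 Conclusion

A PDS without silent moves is bisimilar to a visibly pushdown system exactly when its wide ports are balanced. This property is 2-EXPTIME-complete, and the equivalent system has doubly exponential size in the worst case. On the systems that have it, bisimilarity drops from Ackermann-complete to 2-EXPTIME-complete.

Our proofs use the absence of silent moves in (2) and Lemma 2, where every pop costs one observable step. We have not treated deterministic silent moves, which [14, 15] allow for bisimilarity to finite systems.
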